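# When Robust Computation Tree Logic Is Expressible in CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust CTL (rCTL) uses five truth values to grade violations of a branching-time specification. Nayak, Neider, Roy, and Zimmermann proved that it is more expressive than CTL and that it embeds into the modal μ-calculus with alternation depth two. We determine exactly which formulas use the additional expressive power. An rCTL formula with a given truth value is equivalent to a CTL formula if and only if it is equivalent to an alternation-free μ-calculus sentence, if and only if it defines a Borel set of finitely branching trees. Moreover, deciding whether this is the case is EXPTIME-complete. Both results also hold for CTL with arbitrarily nested generalized Büchi fairness constraints.

## 1 Introduction

A robust specification distinguishes a mild failure from a severe one. In the logic rCTL of Nayak et al. [1], the invariant $\forall\boxdot p$ has value $1111$ if $p$ always holds, and value at least $0111$ if every path violates $p$ only finitely often. The latter property is not expressible in CTL. This example proves their expressiveness theorem: rCTL is more expressive than CTL.

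However, one example does not tell a designer whether a given specification exceeds CTL. For instance, $\forall\boxdot p$ with value $0111$ becomes expressible once $p$ is replaced by "some reachable state satisfies $p$". In general, the answer depends on how all the nested operators interact.

One necessary condition is immediate: the property must be definable without alternating fixed points. For CTL\*, and hence for the equally expressive rCTL\*, this condition is not sufficient. The property $\forall\Diamond(p\wedge\bigcirc p)$ is alternation-free but not expressible in CTL [2].

Our first contribution is that the condition is sufficient for all of rCTL (Theorem 11 in Section 5). Thus, either a formula can be written in CTL, or the fixed-point alternation in the translation of [1] is unavoidable for it. In the second case, the set of its tree models is not even Borel.

Our second contribution is that distinguishing the two cases is EXPTIME-complete (Theorem 12 in Section 6), which is also the complexity of CTL satisfiability. We prove both results for fair CTL, which subsumes rCTL. Table 1 gives an overview.

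| Logic | Alternation-free implies expressible in CTL | Deciding expressibility in CTL |
|---|---|---|
| rCTL | **yes** | **EXPTIME-complete** |
| fair CTL | **yes** | **EXPTIME-complete** |
| CTL\*, rCTL\* | no [1, 2] | not considered here |

*Table 1: The results of this paper are in bold.*

## 2 Notation and Review of Fair and Robust CTL

Kripke structures are finitely branching, and every state has a successor. All formulas below can be translated into the μ-calculus. Hence, they are invariant under bisimulation and have the finite model property. In particular, finite branching does not affect equivalence. The size of a formula $\Phi$ is the cardinality of its set $\mathrm{Sub}(\Phi)$ of subformulas. The set of propositions is not fixed in advance.

### 2.1 Fair CTL

Formulas of fair CTL are given by the grammar
$$\Phi ::= p\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists\bigcirc\Phi\mid\exists(\Phi\,\mathbf U\,\Phi)\mid\exists\Box_F\Phi,$$
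where $F$ is a finite set of formulas. The formula $\exists\Box_F\Phi$ requires a path on which $\Phi$ always holds and every member of $F$ holds infinitely often. We call it a *fair* formula if $F\neq\emptyset$. CTL is the fragment without fair subformulas, and we use its usual abbreviations.

A *witness* of a temporal formula is a path as required by its semantics. Unless stated otherwise, "formula" means fair CTL formula.

### 2.2 Robust CTL

The syntax of rCTL is that of CTL, including implication and weak until, with dotted temporal operators. Its truth values are $0000<0001<0011<0111<1111$. Write $\Phi_k$ for the statement that the $k$-th bit of the value of $\Phi$ is $1$. The semantics of [1] can be stated as follows.

- We have $p_k=p$, $(\neg\Phi)_k=\neg\Phi_1$, and $(\Phi\Rightarrow\Psi)_k=\Psi_k\vee\bigwedge_i(\neg\Phi_i\vee\Psi_i)$.
- Conjunction, disjunction, path quantifiers, next, eventually, and until act bitwise.
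- The four bits of the robust weak until of $\Phi$ and $\Psi$ are
$$\Phi_1\mathbf W\Psi_1,\qquad\Diamond\Box\Phi_2\vee\Diamond\Psi_2,\qquad\Box\Diamond\Phi_3\vee\Diamond\Psi_3,\qquad\Diamond(\Phi_4\vee\Psi_4).$$
The operator $\boxdot$ is the special case $\Psi=\mathtt{false}$.

As in [1], "$\Phi$ with value $b$" denotes the property that $\Phi$ has value at least $b$.

**Lemma 1.** *An rCTL formula with a truth value can be translated in polynomial time into an equivalent fair CTL formula of linear size.*

*Proof.* Every threshold is trivial or tests one bit. We translate the four bits of all subformulas bottom-up. Only the middle bits of weak until are not CTL operators, and for these we use
$$\begin{aligned}
\exists(\Diamond\Box\alpha\vee\Diamond\beta)&\equiv\exists\Diamond(\beta\vee\exists\Box\alpha),&
\forall(\Diamond\Box\alpha\vee\Diamond\beta)&\equiv\neg\exists\Box_{\{\neg\alpha\}}\neg\beta,\\
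\exists(\Box\Diamond\alpha\vee\Diamond\beta)&\equiv\exists\Diamond\beta\vee\exists\Box_{\{\alpha\}}\mathtt{true},&
\forall(\Box\Diamond\alpha\vee\Diamond\beta)&\equiv\neg\exists\big(\neg\beta\,\mathbf U\,\exists\Box(\neg\alpha\wedge\neg\beta)\big).
\end{aligned}$$
∎

### 2.3 Borel Sets

Consider the space of labeled, ordered, finitely branching trees, in which a basic open set fixes finitely many levels. Let $\mathcal L(\Phi)$ be the set of trees whose root satisfies $\Phi$. The following fact is standard.

**Lemma 2.** *Every alternation-free μ-calculus sentence defines a Borel set.*

*Proof.* Such a sentence is built using negation and blocks of simultaneous least fixed points. The body of a block consists of modal formulas over its variables, which occur positively, and over previously built sentences. On finitely branching trees, both modalities commute with increasing unions. So the solution of a block is the union of its finite approximants. By induction, truth at any fixed node address is a Borel condition. ∎

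An *index tree* is a nonempty prefix-closed set $S\subseteq\mathbb N^*$. It is *well-founded* if it has no infinite branch. The well-founded index trees form a non-Borel subset of $2^{\mathbb N^*}$ [3, Theorem 27.1].

## 3 Operations on Kripke Structures

In this section, we collect ways of modifying a structure while controlling which formulas hold.

A set $\Gamma$ of formulas is *closed* if it is finite and closed under subformulas. The *$\Gamma$-type* of a state is the set of formulas of $\Gamma$ that it satisfies. The type of a rooted structure is that of its root.

Let $J$ be a finite set of propositions. A fair formula is *$J$-confined* if it has the form $\exists\Box_F(\alpha\wedge\neg x)$ with $x\in J$. A *$J$-formula* is one whose fair subformulas are all $J$-confined. Thus, the $\emptyset$-formulas are exactly the CTL formulas.

### 3.1 Replacing and Gluing

We begin with a form of bisimulation up to types.

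**Lemma 3.** *Let $\Gamma$ be closed, and let $\sim$ be a symmetric relation between states that agree on the propositions in $\Gamma$. Suppose that whenever $v\sim v'$, every successor of $v$ is related to, or has the same $\Gamma$-type as, some successor of $v'$. Then related states have the same $\Gamma$-type.*

*Proof.* We use induction on $\xi\in\Gamma$, and only temporal formulas need an argument. Match a witness from $v$ by related states from $v'$ for as long as possible. If this never fails, we obtain a witness from $v'$. Otherwise, the next state $w$ is matched by a state $w'$ of the same type. For $\xi=\exists\bigcirc\alpha$, we are done. In the other cases, $w$ satisfies $\xi$, so we can append a witness from $w'$. ∎

A *glued structure* is a disjoint union of rooted Kripke structures, called *pieces*, with additional edges, called *jumps*, that lead to roots of pieces.

**Lemma 4.** *Let $\Gamma$ be a closed set of $J$-formulas. Consider a glued structure in which every piece is bisimilar to a structure with at most $h$ states. Suppose that*

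1. *the target of every jump from a state $y$ has the $\Gamma$-type of some successor of $y$ in the piece of $y$, both types being evaluated in the pieces; and*
2. *every path with infinitely many jumps visits each $x\in J$ infinitely often and contains $h$ consecutive edges that are not jumps.*

*Then every state has the same $\Gamma$-type in the glued structure as in its piece.*

*Proof.* We use induction on formulas. A witness in a piece remains a witness after gluing. Conversely, given a witness with finitely many jumps, Condition 1 lets us replace its last jump and everything after it by a path without jumps. Repeating this removes all jumps.

By Condition 2, a $J$-confined formula has no witness with infinitely many jumps. Such a witness of $\exists\Box\alpha$ contains $h+1$ consecutive states of one piece. Two of them are bisimilar in that piece, so the first satisfies $\exists\Box\alpha$ there. This gives a witness with finitely many jumps. ∎

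When jumps do not preserve types, their effect is still determined by finitely many formulas. Suppose that every jump target is assigned a *kind* from a finite set. In its piece, we label a state with a fresh proposition $\mathit{jmp}_\kappa$ if it has a jump to a root of kind $\kappa$.

**Lemma 5.** *For every formula $\Phi$ and finite set of kinds, there is a closed set $\Delta$ such that the following holds in every glued structure. If roots of equal kind have equal $\Delta$-types in their labeled pieces, then any two states with equal $\Delta$-types in their labeled pieces have equal $\mathrm{Sub}(\Phi)$-types in the glued structure. If $\Phi$ is a $J$-formula, then $\Delta$ consists of $J$-formulas.*

*Proof.* For each $\xi\in\mathrm{Sub}(\Phi)$, we find a formula $\xi'$ that holds in the labeled pieces exactly where $\xi$ holds in the glued structure. It comes from a finite list depending only on $\xi$ and the set of kinds. We let $\Delta$ be the closure of all these lists and all the test formulas below.

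The translation fixes propositions and commutes with Boolean connectives. We translate $\exists\bigcirc\alpha$ into $\exists\bigcirc\alpha'\vee\bigvee_\kappa\mathit{jmp}_\kappa$, where $\kappa$ ranges over the kinds whose roots satisfy $\alpha'$.

Let $\xi$ be $\exists(\alpha\,\mathbf U\,\beta)$ or $\exists\Box_F\alpha$, and let $\xi^\circ$ be the same operator applied to the translated arguments. The test formulas are $\xi^\circ$,
$$T_\kappa=\exists\big(\alpha'\,\mathbf U\,(\alpha'\wedge\mathit{jmp}_\kappa)\big),\quad\text{and}\quad T_{\kappa,f}=\exists\big(\alpha'\,\mathbf U\,(f'\wedge T_\kappa)\big)\text{ for }f\in F.$$
Draw an edge from a kind to $\kappa$ if its roots satisfy $T_\kappa$, and mark this edge with $f$ if they satisfy $T_{\kappa,f}$. A root of a given kind satisfies $\xi$ in the glued structure exactly if one of the following starts at its kind:

- a finite walk to a kind whose roots satisfy $\xi^\circ$; or
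- in the case of $\exists\Box_F\alpha$, an infinite walk on which each mark $f\in F$ occurs infinitely often.

Indeed, cutting a witness at its jumps gives such a walk. Conversely, we concatenate paths supplied by the test formulas, serving the members of $F$ in turn.

Hence, the truth of $\xi$ at a jump target depends only on its kind. We take $\xi'=\xi^\circ\vee\bigvee_\kappa T_\kappa$, where $\kappa$ ranges over the kinds at which $\xi$ is true. All these operations preserve $J$-formulas. ∎

### 3.2 Clocks

Lemma 4 requires long delays between jumps. We now show how to introduce a delay without revealing its length to a given set of formulas.

A *phase automaton* $A$ has finitely many phases, an initial phase, and guards $\theta_{i,i'}$. The guards are $J$-formulas, and $\bigvee_{i'}\theta_{i,i'}$ is valid for every $i$. Phases may carry fresh propositions. The product $u\times A$ with a structure $u$ has an edge $(v,i)\to(v',i')$ whenever $v\to v'$ is an edge of $u$ and $v'\models\theta_{i,i'}$. Apart from the fresh propositions, $(v,i)$ is bisimilar to $v$.

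**Lemma 6.** *Let $A$ be acyclic apart from self-loops. For every $J$-formula $\xi$ and phase $i$, there is a $J$-formula $\xi^i$ without the fresh propositions such that, in every product, $(v,i)\models\xi$ if and only if $v\models\xi^i$.*

*Proof.* We use induction on $\xi$ and, for fixed $\xi$, on the phases in reverse topological order. Propositions and Boolean connectives are immediate. Put $\theta=\theta_{i,i}$ and $\mathrm{out}(\zeta)=\bigvee_{i'\ne i}(\theta_{i,i'}\wedge\zeta^{i'})$, where $i'$ ranges over the successor phases of $i$. Then
$$(\exists\bigcirc\alpha)^i=\exists\bigcirc\big((\theta\wedge\alpha^i)\vee\mathrm{out}(\alpha)\big).$$
For $\xi=\exists(\alpha\,\mathbf U\,\beta)$, let $\gamma=\beta^i\vee(\alpha^i\wedge\exists\bigcirc\mathrm{out}(\xi))$ and $\delta=\mathtt{false}$. For $\xi=\exists\Box_F\alpha$, let $\gamma=\alpha^i\wedge\exists\bigcirc\mathrm{out}(\xi)$ and $\delta=\exists\Box_{F^i}(\theta\wedge\alpha^i)$. A witness either stays in phase $i$ or leaves it once. So, in both cases, we can take
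$$\xi^i=\gamma\vee\Big(\alpha^i\wedge\exists\bigcirc\big(\delta\vee\exists((\theta\wedge\alpha^i)\,\mathbf U\,(\theta\wedge\gamma))\big)\Big).$$
Up to rebracketing conjunctions, this is a $J$-formula. ∎

A *clock* $C$ is a chain of phases $k,k-1,\dots,0$ with $k\geq2$ and initial phase $k$. Each phase $i>0$ leads only to $i$ and $i-1$, and is of one of two forms:

- *free*, with $\theta_{i,i}=\theta_{i,i-1}=\mathtt{true}$; or
- *guarded*, with $\theta_{i,i}=\theta$ and $\theta_{i,i-1}=\neg\theta$, where $\exists\Box\theta$ is unsatisfiable.

Along every infinite path, each such phase can be left after finitely many steps. The automaton $C[n]$ consists of $n$ copies of $C$, called *rounds*, where phase $0$ of one round is phase $k$ of the next. Its last phase is absorbing and is the only one to carry a fresh proposition $e$. Reaching it takes at least $n$ steps.

**Lemma 7.** *For every closed set $\Gamma$ of $J$-formulas, possibly mentioning $e$, there are a clock $C$ and a closed set $\Delta$ of $J$-formulas without $e$ with the following property. The $\Delta$-type of a rooted structure $u$ determines the $\Gamma$-type of $u\times C[n]$, independently of $n\geq1$.*

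*Proof.* We start with the absorbing phase $0$ and add phases $1,2,\dots$ in front of it, using the translations $\xi^i$ of Lemma 6. For $\xi=\exists(\alpha\,\mathbf U\,\beta)$ put $B=\beta^i$, and for $\xi=\exists\Box_F\alpha$ put $B=\exists\Box_{F^i}\alpha^i$. In both cases, consider the equation
$$W\equiv B\vee(\alpha^i\wedge\exists\bigcirc W).\tag{1}$$

*Claim.* Suppose that the arguments of $\xi$ have equivalent translations in phases $i$ and $i+1$. If $W$ solves (1) and agrees with $\xi^i$ wherever $\theta_{i+1,i}$ holds, then $\xi^{i+1}\equiv W$.

To prove the claim, take a witness from $(v,i+1)$. Its projection runs through $\alpha^i$-states to a $B$-state if the witness stays in phase $i+1$, and to a $W$-state otherwise. By (1), $v\models W$.

Conversely, let $v\models W$. Unfolding (1) yields a path of $W$-states that is infinite and stays in $\alpha^i$ or, in the until case, possibly runs through $\alpha^i$ to $\beta^i$. For $\exists\Box_F\alpha$, we use here that $B$ implies $\alpha^i\wedge\exists\bigcirc B$. Follow this path in the product, leaving phase $i+1$ at the first opportunity. If we leave, we arrive at a state satisfying $\xi$. If not, the path is finite and is itself a witness. This proves the claim.

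Call a closed set $\Gamma'\subseteq\Gamma$ *stable at $i$* if its members satisfy the applicable conditions among the following: $e^i\equiv\mathtt{false}$; $(\exists\bigcirc\alpha)^i\equiv\exists\bigcirc\alpha^i$; and $\xi^i$ solves (1). In this case, whichever phase we add next, $\xi^{i+1}\equiv\xi^i$ for all $\xi\in\Gamma'$. This follows by induction on $\xi$, using the claim with $W=\xi^i$. In particular, $\Gamma'$ remains stable.

Starting from the empty set, we enlarge a stable set by one formula $\xi$ whose proper subformulas it already contains. First add a free phase $i+1$. This suffices unless $\xi$ is an until or an always formula. In that case, let $V=\xi^{i+1}$. Since the new phase is free, $B\vee(\alpha^i\wedge\exists\bigcirc V)$ implies $V$. Also, $V$ implies $B\vee\alpha^i$. By the first implication,
$$W=\exists(\alpha^i\,\mathbf U\,B)\vee\exists\Box(\alpha^i\wedge V)$$
implies $V$ and solves (1).

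The formula $\theta=V\wedge\neg W$ implies $\alpha^i\wedge V$. Hence, $\exists\Box\theta$ implies both $W$ and $\neg W$, and is unsatisfiable. Add a phase $i+2$ guarded by $\theta$. As $V$ and $W$ agree wherever $\neg\theta$ holds, the claim gives $\xi^{i+2}\equiv W$. So the enlarged set is stable.

Eventually, $\Gamma$ is stable at some $k\geq2$, which defines $C$. The other rounds of $C[n]$ only add further phases in front. We can therefore let $\Delta$ be the closure of $\{\xi^k\mid\xi\in\Gamma\}$. ∎

## 4 Obstructions

In this section, we introduce finite certificates showing that a formula is not expressible in CTL.

### 4.1 Templates and Instances

A *template* is a finite Kripke structure whose edges have one of the sorts *plain*, *tick*, *restart*, and *down*. Parallel edges of different sorts are allowed, and every state has an outgoing edge that is not a down edge.

Intuitively, a template explores an index tree. Ticks make more children of the current node available, down edges move to these children, and restarts return to the root. We summarize the situation by five *modes*. In mode $\mathsf{idle}$, the whole index tree is well-founded. In mode $\mathsf{spent}$, the current subtree is well-founded but the whole tree is not. In modes $\mathsf{far}$, $\mathsf{near}$, and $\mathsf{on}$, a child on an infinite branch is at least two ticks away, one tick away, and already available, respectively.

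Formally, the *mode graph* has the pairs $(s,m)$ of a state and a mode as vertices. A template edge $s\to s'$ induces the edges $(s,m)\to(s',m')$ listed in Table 2.

| Sort | Regular edges | Optional edges |
|---|---|---|
| plain | $m\to m$ | none |
| tick | $\mathsf{far}\to\mathsf{far}$; $\mathsf{far}\to\mathsf{near}$; $\mathsf{near}\to\mathsf{on}$; $m\to m$ for $m\in\{\mathsf{idle},\mathsf{spent},\mathsf{on}\}$ | none |
| restart | $\mathsf{idle}\to\mathsf{idle}$; $m\to\mathsf{far}$ for $m\ne\mathsf{idle}$ | none |
| down | $\mathsf{on}\to\mathsf{far}$ | $\mathsf{idle}\to\mathsf{idle}$; $m\to\mathsf{spent}$ for $m\neq\mathsf{idle}$ |

*Table 2: Changes of mode.*

An infinite path of the mode graph is *admissible* if it has no suffix of either of the following forms:

- **(A1)** it contains no restart and infinitely many optional edges;
- **(A2)** it consists of plain edges and infinitely many ticks $\mathsf{far}\to\mathsf{far}$.

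An *instance* is a finitely branching tree whose nodes and edges are copies of vertices and edges of the mode graph, and whose infinite paths are all admissible. A node with pair $(s,m)$ has the label of $s$. For every template edge that induces a regular edge at $(s,m)$, the node must have a copy of at least one such regular edge.

Subtrees of instances are instances. Every pair is the root of a *canonical* instance, which has no optional edges, no ticks $\mathsf{far}\to\mathsf{far}$, and at each node one copy of every other available edge.

A template is an *obstruction* for $\Phi$ if

- **(O1)** across all instances, the $\mathrm{Sub}(\Phi)$-type of a node depends only on its pair; and
- **(O2)** for some state $s$, the formula $\Phi$ has different truth values at $(s,\mathsf{idle})$ and $(s,\mathsf{far})$.

**Example 1.** Consider $\forall\boxdot p$ with value $0111$, that is, $\neg\exists\Box_{\{\neg p\}}\mathtt{true}$. Let $s$ be a $p$-state with a tick loop and a down edge to a $\neg p$-state, which has a plain edge back to $s$. The formula is true in modes $\mathsf{idle}$ and $\mathsf{spent}$ by (A1). It is false in the other modes by (A2). Hence, this template is an obstruction.

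### 4.2 Obstructions and Borel Sets

The next lemma makes the intuition about index trees precise.

**Lemma 8.** *If $\Phi$ has an obstruction, then $\mathcal L(\Phi)$ is not Borel.*

*Proof.* For an index tree $S$, define a structure with states $(s,x,n)$, where $x\in S$ and $n\in\mathbb N$, labeled like $s$. A template edge $s\to s'$ leads from $(s,x,n)$

- to $(s',x,n)$ if it is plain;
- to $(s',x,n+1)$ if it is a tick;
- to $(s',\varepsilon,0)$ if it is a restart; and
- to all $(s',xk,0)$ with $xk\in S$ and $k\leq n-2$ if it is a down edge.

Let $t_S$ be the unfolding from $(s,\varepsilon,0)$, with $s$ as in (O2) and successors listed in a fixed order. Each level of $t_S$ depends on finitely many membership queries to $S$. So the map $S\mapsto t_S$ is continuous.

If $S$ is well-founded, then assigning the mode $\mathsf{idle}$ everywhere makes $t_S$ an instance. Otherwise, assign $\mathsf{spent}$ to $(s,x,n)$ if $x$ lies on no infinite branch. For the remaining $x$, let $k$ be least such that $xk$ lies on an infinite branch. Assign $\mathsf{far}$ if $n\leq k$, $\mathsf{near}$ if $n=k+1$, and $\mathsf{on}$ if $n\geq k+2$. This makes $t_S$ an instance with root $(s,\mathsf{far})$.

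By (O1) and (O2), the preimage of $\mathcal L(\Phi)$ is the set of well-founded index trees or its complement. Neither is Borel. ∎

## 5 Expressiveness of Fair CTL and rCTL

We now show that a formula without an obstruction is expressible in CTL. We remove fair subformulas one at a time. Two formulas are *equivalent under $\Lambda$* if they agree at all states satisfying $\Lambda$.

### 5.1 Ranks

Fix finite sets $J$ and $F$ of propositions and a proposition $r\notin J$. A state or path is *$r$-free* if $r$ does not hold on it. Put $Q=\exists\Box_{F\cup J}\neg r$. Then
$$\exists\Box_F\neg r\;\equiv\;Q\vee\exists\Big(\neg r\,\mathbf U\bigvee_{x\in J}\exists\Box_F(\neg r\wedge\neg x)\Big),\tag{2}$$
and the second disjunct is a $J$-formula. We approximate $Q$ in CTL.

A *tour* is an $r$-free path $v_0\cdots v_n$ with $n\geq1$ such that every proposition of $F\cup J$ holds somewhere on $v_0\cdots v_{n-1}$. The existence of a tour to a $\theta$-state is expressed by a formula $\mathrm{tour}(\theta)$, a disjunction of nested untils with one disjunct for each ordering of $F\cup J$. Define the CTL formulas
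$$\rho_0=\neg r,\qquad\rho_{i+1}=\exists\Box\,\mathrm{tour}(\rho_i).$$
They have the following properties.

- **(R1)** An $r$-free state with a successor satisfying $\rho_i$ satisfies $\rho_i$. The same holds for $Q$.
- **(R2)** Both $Q$ and $\rho_{i+1}$ imply $\rho_i$.
- **(R3)** From a state satisfying $\rho_i\wedge\neg Q$, an $r$-free path leads to a state satisfying $\rho_i\wedge\neg\rho_{i+1}$.

For (R1), prepend the state to the relevant paths. In (R2), the first implication follows by induction on $i$, and the second from (R1). If (R3) failed, we could concatenate infinitely many tours between $\rho_i$-states and obtain a witness of $Q$.

The *rank* of an $r$-free state is the largest $i$ such that it satisfies $\rho_i$, or $\infty$ if there is none. By (R2) and (R3), if $\forall\Box(\rho_N\to\rho_{N+1})$ holds at a state, then $Q$ and $\rho_N$ agree at all states reachable from it.

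### 5.2 Removing One Fair Subformula

The following lemma is the core of the paper. It passes from structures whose finite ranks are bounded to all structures.

**Lemma 9.** *Let $\Phi$ have no obstruction, and let $\Lambda$ be a $J$-formula. Suppose that*

1. *$\Phi$ is equivalent under $\Lambda$ to a $(J\cup\{r\})$-formula $\Phi'$; and*
2. *for every $N$, it is equivalent under $\Lambda\wedge\forall\Box(\rho_N\to\rho_{N+1})$ to a $J$-formula $\Theta_N$.*

*Then $\Phi$ is equivalent under $\Lambda$ to a $J$-formula.*

*Proof.* Suppose not. Then for every closed set $\Delta$ of $J$-formulas, some model of $\Lambda\wedge\Phi$ and some model of $\Lambda\wedge\neg\Phi$ have the same $\Delta$-type. Otherwise, a disjunction of $\Delta$-types would be the desired formula.

We construct an obstruction with two states that disagree on $\Phi$ in mode $\mathsf{idle}$ and agree in mode $\mathsf{far}$. The order of the choices matters: the rank bound $N$ is fixed before the clocks and the models are chosen.

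**Step 1: Colors and gates.** A *color* is a type over $\mathrm{Sub}(\Lambda)\cup\mathrm{Sub}(\Phi')$. Let $R$ be the number of sets of colors. For $0\leq i\leq R$, let $\mathcal X_i$ consist of the nonempty sets $X$ of colors with the following property:

> For every closed set $\Delta$ of $J$-formulas, there are rooted structures $u_c$, one of each color $c\in X$, that have ranks in $[i,R]$ and a common $\Delta$-type.

We have $\mathcal X_0\supseteq\dots\supseteq\mathcal X_R$ and $|\mathcal X_0|<R$. Hence, $\mathcal X_j=\mathcal X_{j+1}$ for some $j<R$. Call this family $\mathcal X$.

For each nonempty $X\notin\mathcal X_j$, choose a set $\Delta$ for which the property fails, and let $\Delta_0$ be the union of these sets. For a $\Delta_0$-type $\sigma$, let $X(\sigma)$ be the set of colors of all rooted structures of type $\sigma$ with rank in $[j,R]$. By construction, $X(\sigma)$ is empty or belongs to $\mathcal X$.

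For $X\in\mathcal X$, let $\mathit{gate}_X$ be the $J$-formula stating that the rank is in $[j,R]$ and that the $\Delta_0$-type $\sigma$ satisfies $X(\sigma)=X$. Every state with rank in $[j,R]$ satisfies some $\mathit{gate}_X$, and every state satisfying $\mathit{gate}_X$ has its color in $X$. Put $I=\{(c,X)\mid c\in X\in\mathcal X\}$.

**Step 2: Constants, clocks, and models.** Let $\Delta_1$ be given by Lemma 5 for $\Phi$ and the set $I$ of kinds. Put
$$L=2^{|\Delta_1||I|},\qquad N=(L+1)(R+1).$$
Let $\Delta_2$ be given by Lemma 5 for $\Theta_N$ and the set $\mathcal X\times\{0,\dots,L\}$ of kinds.

Let $A$ be the phase automaton that records which propositions $x\in J\cup\{r\}$ have occurred after the root, using fresh propositions $\mathit{seen}_x$. It is acyclic apart from self-loops. Take further fresh propositions $\mathit{ready}$ and $e$, and put
$$\mathit{call}_X=\mathit{ready}\wedge\bigwedge_{x\in J}\mathit{seen}_x\wedge\exists\bigcirc\mathit{gate}_X.$$
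In $\Delta_2$, replace each $\mathit{jmp}_{(X,\ell)}$ by the conjunction of $\mathit{call}_X$ with one of the sixteen Boolean functions of $\mathit{seen}_r$ and $e$. Let $\Delta_3$ be the closure of the formulas obtained from all such replacements.

Apply Lemma 7 to $\Delta_3$ and $e$, obtaining a clock $C_2$. Apply it again to the resulting set and $\mathit{ready}$, obtaining a clock $C_1$. Then apply Lemma 6 to $A$. This gives a closed set $\Delta_4$ of $J$-formulas such that, for all $h,n\geq1$,
$$\text{the $\Delta_4$-type of $u$ determines the $\Delta_3$-type of }((u\times A)\times C_1[h])\times C_2[n].\tag{3}$$

For $(c,X)\in I$, choose $u_{(c,X)}$ of color $c$ with rank in $[j+1,R]$, such that its $\Delta_4$-type depends only on $X$. This is possible because $\mathcal X=\mathcal X_{j+1}$. Also choose $u_+\models\Lambda\wedge\Phi$ and $u_-\models\Lambda\wedge\neg\Phi$ of equal $\Delta_4$-type. By the finite model property, we may assume that all these structures have at most $h$ states, for some $h$.

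For $\iota\in I\cup\{+,-\}$, let $\hat u_\iota=(u_\iota\times A)\times C_1[h]$. A state of $\hat u_\iota$ *calls* $(c,X)$ if it satisfies $\mathit{call}_X$ and has a successor of color $c$ satisfying $\mathit{gate}_X$. It *may restart* if it satisfies $\mathit{seen}_r$ or $\iota\in\{+,-\}$. We use the same terms for copies of these states.

**Step 3: The template.** First, define an auxiliary structure $Z$ with *layers* $0,\dots,L$, each containing a copy of every $\hat u_\iota$. A state in layer $\ell>0$ that calls $\kappa$ gets an edge to the root of $\hat u_\kappa$ in layer $\ell-1$. In every layer, a state that calls $\kappa$ and may restart gets the label $\mathit{jmp}_\kappa$.

Let $z_\ell(\kappa)$ be the $\Delta_1$-type in $Z$ of the root of $\hat u_\kappa$ in layer $\ell$, for $\kappa\in I$. There are at most $L$ such functions. Hence, $z_a=z_b$ for some $0\leq a<b\leq L$.

Next, extend each $\hat u_\iota\times C_2[n]$ by the labels and the edges into layer $a$ that $\hat u_\iota$ has in layer $a+1$ of $Z$. Additionally, label every $e$-state that calls $\kappa$ with $\mathit{jmp}_\kappa$. Let $\lambda_n(\iota,v)$ be the $\Delta_1$-type, in this structure, of the state $v$ of $\hat u_\iota$ paired with the initial phase. By Lemma 3, $\lambda_n=\lambda_{n'}$ implies $\lambda_{n+1}=\lambda_{n'+1}$. There are finitely many such functions, so $\lambda_H=\lambda_{2H}$ for some $H\geq1$.

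Let $C^\circ$ be the phase automaton that runs through $H$ rounds of $C_2$ in a cycle. The template has layers $0,\dots,b$, each containing a copy of every $\hat u_\iota\times C^\circ$, with root $s_{\iota,\ell}$ in layer $\ell$. The edges of these copies are plain, except that in layer $a+1$ those completing the cycle are ticks. Moreover, a state in layer $\ell$ that calls $\kappa$ has

- a plain edge to $s_{\kappa,\ell-1}$ if $\ell>0$;
- a down edge to $s_{\kappa,b}$ if $\ell=a+1$; and
- a restart edge to $s_{\kappa,b}$ if it may restart.

We refer to these three kinds of edges as *call edges*.

**Step 4: The template satisfies (O1).** Take two instances with the same root pair. Either both are entirely in mode $\mathsf{idle}$, or neither contains that mode. View their union as a glued structure whose jumps are the restarts and the regular down edges, where a copy of $s_{\kappa,b}$ entered by a jump has kind $\kappa$. Call the labeled pieces of this decomposition *blocks*.

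Jump targets of equal kind have equal pairs. By Lemma 5, it thus suffices to show that the $\Delta_1$-type of a node in its block depends only on its pair. All types in this step are of this form.

First, a node in mode $\mathsf{idle}$ or $\mathsf{spent}$ has the type of the corresponding state of $Z$. By (A1), we can prove this by well-founded induction along optional edges. The first optional edges below the node lead to copies of roots $s_{\kappa,b}$. By induction, these have type $z_b(\kappa)=z_a(\kappa)$. The corresponding calling state of $Z$ also has a successor of this type. All other edges match those of $Z$, so Lemma 3 applies.

Nodes in layers at most $a$ are bisimilar in their blocks to the corresponding states of $Z$, whatever their mode. Hence, every optional edge has a plain sibling whose target has the same type $z_a(\kappa)$. By Lemma 3, we may delete all optional edges, with their subtrees, without changing the types of the remaining nodes.

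After this deletion, the part of a block below a node in mode $\mathsf{near}$ or $\mathsf{on}$ is determined, up to bisimilarity, by the node's pair. In particular, the target of a tick $\mathsf{far}\to\mathsf{near}$ that lies over the state $v$ of $\hat u_\iota$ has type $\lambda_H(\iota,v)$.

The target of a tick $\mathsf{far}\to\mathsf{far}$ over $v$ has this type as well. By (A2), we may assume inductively that the targets of the next ticks have the types given by $\lambda_H$. Lemma 3 then gives the type $\lambda_{2H}(\iota,v)=\lambda_H(\iota,v)$.

Thus, the choices made at ticks do not affect the types of their targets. By Lemma 3, the type of a node in mode $\mathsf{far}$ also depends only on its pair. This proves (O1).

In the remaining steps, we consider only canonical instances and view *all* call edges as jumps. Every piece is then bisimilar to some $u_\iota$, apart from the fresh propositions. The target of a jump has the color of a successor of its source. Between consecutive jumps, a path takes at least $h$ steps and visits every $x\in J$.

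**Step 5: The states $s_{+,b}$ and $s_{-,b}$ disagree on $\Phi$ in mode $\mathsf{idle}$.** Their canonical instances have no down edges, and plain jumps decrease the layer. So a path with infinitely many jumps has infinitely many restarts, and therefore visits $r$ infinitely often. Lemma 4, applied with $J\cup\{r\}$, shows that colors are preserved. Hence, both roots satisfy $\Lambda$, and they disagree on $\Phi'$. By Assumption 1, they disagree on $\Phi$.

**Step 6: In mode $\mathsf{far}$, finite ranks are bounded.** Let $M$ be the union of the canonical instances rooted at $(s_{+,b},\mathsf{far})$ and $(s_{-,b},\mathsf{far})$. We show that $\rho_N$ implies $Q$ everywhere in $M$. Note that every piece in a layer above $a$ is entered in mode $\mathsf{far}$. The *local rank* of a node is its rank in its piece. We use the following fact.

> (∗) From a node with local rank in $[j+1,R]$, an $r$-free path inside its piece visits all of $F\cup J$ and ends in a calling node. In layer $a+1$, this node can be taken in mode $\mathsf{on}$.

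Indeed, follow a witness of $\rho_{j+1}$ for at least one step, advancing the clocks until $\mathit{ready}$ holds and, in layer $a+1$, the mode is $\mathsf{on}$. Then take a tour to a node of local rank at least $j$. By (R1), its local rank is at most $R$, so it satisfies a gate formula in the piece. Its predecessor is the required node.

Every copy of a root $s_{\kappa,\ell}$ with $\kappa\in I$ and $\ell>a$ satisfies $Q$ in $M$. To see this, apply (∗) and take the plain jump if $\ell>a+1$, or the down edge if $\ell=a+1$. This leads to another such root, so we can repeat forever.

Let $D$ be the set of $r$-free nodes that violate $Q$ in $M$. By (R1), $D$ is closed under $r$-free successors.

Every node of $D$ has local rank at most $R$. Suppose that one has a larger local rank. If its piece has index in $I$, then the root is $r$-free and has local rank at most $R$, so by (R1) $r$ has occurred since the root. In either case, the node and all nodes below it in the piece may restart. The node violates $Q$ in its piece too. So (R3) gives an $r$-free path to a node of local rank exactly $R$, and (∗) extends this path to a calling node. Its restart edge leads to a node satisfying $Q$, a contradiction.

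Give a node of $D$ in layer $\ell$ with local rank $k$ the *weight* $\ell(R+1)+k$, which is less than $N$. The only jumps within $D$ are plain, and they decrease the weight. By (R1), the other edges within $D$ do not increase it.

We claim that a node of $D$ satisfying $\rho_i$ in $M$ has weight at least $i$. This is trivial for $i=0$. For the induction step, consider a witness of $\rho_{i+1}$. It has a tail of constant weight $w$, which lies in one piece and has constant local rank $k$. Each node of the tail has a tour to a node satisfying $\rho_i$ in $M$, whose weight lies in $[i,w]$. If $w=i$, these tours contain no jumps and end in local rank $k$. The tail would then witness $\rho_{k+1}$ in its piece, which is impossible. So $w\geq i+1$, which proves the claim.

Consequently, no node of $D$ satisfies $\rho_N$. By (R2), both roots of $M$ satisfy $\forall\Box(\rho_N\to\rho_{N+1})$.

**Step 7: The states $s_{+,b}$ and $s_{-,b}$ agree on $\Phi$ in mode $\mathsf{far}$.** Lemma 4, applied with $J$ and $\mathrm{Sub}(\Lambda)$, shows that both roots of $M$ satisfy $\Lambda$. By Step 6 and Assumption 2, it suffices to show that they agree on $\Theta_N$.

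Give a jump target that copies $s_{(c,X),\ell}$ the kind $(X,\ell)$. A piece with index $\iota$ in layer $\ell$ is bisimilar to $\hat u_\iota\times C_2[2H]$, where $e$ corresponds to mode $\mathsf{on}$ if $\ell=a+1$ and is ignored otherwise. Its label $\mathit{jmp}_{(X,\ell')}$ is the conjunction of $\mathit{call}_X$ with a Boolean function of $\mathit{seen}_r$ and $e$. This function depends only on $\ell$, $\ell'$, and whether $\iota\in I$.

By (3) and the choice of the models, roots of equal kind have equal $\Delta_2$-types in their labeled pieces. So do the two roots of $M$. By Lemma 5, the latter agree on $\Theta_N$.

By Steps 5 and 7, one of $s_{+,b}$ and $s_{-,b}$ satisfies (O2). Thus, the template is an obstruction for $\Phi$, a contradiction. ∎

### 5.3 The Characterization

Both assumptions of Lemma 9 are supplied by a single induction.

**Lemma 10.** *Let $\Phi$ have no obstruction. Let $\Lambda$ be a $J$-formula, and let $\Phi$ be equivalent under $\Lambda$ to a formula $\Psi$. Then $\Phi$ is equivalent under $\Lambda$ to a $J$-formula.*

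*Proof.* We use induction on the number $m$ of fair subformulas of $\Psi$ that are not $J$-confined, simultaneously for all $J$, $\Lambda$, and $\Psi$. The case $m=0$ is trivial.

Otherwise, choose an innermost such subformula $\exists\Box_{F'}\alpha$. Its arguments are $J$-formulas. Take fresh propositions $r$ and $p_f$ for $f\in F'$. Put $F=\{p_f\mid f\in F'\}$ and
$$\Lambda'=\Lambda\wedge\forall\Box\Big((r\leftrightarrow\neg\alpha)\wedge\bigwedge_{f\in F'}(p_f\leftrightarrow f)\Big),$$
which is a $J$-formula.

Under $\Lambda'$, we may replace the chosen subformula by $\exists\Box_F(\mathtt{true}\wedge\neg r)$. The result has fewer than $m$ fair subformulas that are not $(J\cup\{r\})$-confined. So the induction hypothesis gives Assumption 1 of Lemma 9 for $\Lambda'$.

Under $\Lambda'\wedge\forall\Box(\rho_N\to\rho_{N+1})$, we may instead replace it by the right-hand side of (2), with $\rho_N$ in place of $Q$. The result has fewer than $m$ fair subformulas that are not $J$-confined. So the induction hypothesis also gives Assumption 2.

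By Lemma 9, $\Phi$ is equivalent under $\Lambda'$ to a $J$-formula. Substitute $\neg\alpha$ for $r$ and $f$ for $p_f$ in that formula. Since the fresh propositions are not in $J$, the result is a $J$-formula, and it is equivalent to $\Phi$ under $\Lambda$. ∎

Altogether, we obtain our main result.

**Theorem 11.** *Let $\Phi$ be a fair CTL formula, or an rCTL formula with a truth value. The following are equivalent.*

1. *$\Phi$ is equivalent to a CTL formula.*
2. *$\Phi$ is equivalent to an alternation-free μ-calculus sentence.*
3. *The set $\mathcal L(\Phi)$ of finitely branching tree models is Borel.*
4. *$\Phi$ (for rCTL, its translation from Lemma 1) has no obstruction.*

*Proof.* The usual fixed-point translation of CTL is alternation-free, so 1 implies 2. Lemma 2 shows that 2 implies 3, and Lemma 8 that 3 implies 4. Finally, 4 implies 1 by Lemma 10 with $J=\emptyset$, $\Lambda=\mathtt{true}$, and $\Psi=\Phi$. ∎

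## 6 Deciding Expressibility in CTL

This section considers the *expressibility problem*: is a given fair CTL formula, or a given rCTL formula with a truth value, equivalent to some CTL formula?

The obstruction built in Lemma 9 may be very large. However, the existence of an obstruction can be expressed by a small automaton. We use the standard fact that nonemptiness of alternating parity automata on Kripke structures is in EXPTIME, and that a nonempty automaton accepts a finite structure [4, 5].

**Theorem 12.** *The expressibility problem is EXPTIME-complete, both for rCTL and for fair CTL.*

*Proof.* By Lemma 1, it suffices to prove the upper bound for fair CTL and the lower bound for rCTL.

For the upper bound, we decide whether $\Phi$ has an obstruction. By duplicating states, we may assume that the sort of a template edge is indicated by a proposition at its target. Using $5|\Phi|$ further propositions, annotate every state $s$ with sets $\tau(s,m)\subseteq\mathrm{Sub}(\Phi)$, one for each mode.

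For a temporal subformula $\xi$, call an infinite path of the mode graph a *$\xi$-path* if it satisfies the path condition of $\xi$ when the arguments of $\xi$ are read from $\tau$. By induction on subformulas, $\tau$ gives the true types in all instances if and only if the following hold for all pairs $(s,m)$ and temporal subformulas $\xi$:

- **(a)** $\tau(s,m)$ respects the label of $s$ and the Boolean connectives.
- **(b)** If $\xi\notin\tau(s,m)$, then no instance rooted at $(s,m)$ has a $\xi$-path from its root.
- **(c)** If $\xi\in\tau(s,m)$, then every instance rooted at $(s,m)$ has one.

Every admissible path extends to an instance, by attaching canonical instances along the missing edges. Hence, (b) says that no admissible $\xi$-path starts at $(s,m)$.

For (c), consider the following game from $(s,m)$. Eve repeatedly picks a template edge that induces a regular edge at the current pair. If it is a tick in mode $\mathsf{far}$, Adam chooses between $\mathsf{far}$ and $\mathsf{near}$. Eve wins if the play is inadmissible or is a $\xi$-path.

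If Eve has a winning strategy, then playing it against the choices present in an instance gives a $\xi$-path of that instance. If Adam has one, then its plays form an instance without a $\xi$-path from the root. The game is ω-regular and thus determined. So (c) says that Eve wins.

Admissibility is a fixed ω-regular condition, and the $\xi$-paths are recognized by a deterministic Büchi automaton with $O(|\Phi|)$ states. The path conditions for (b) and (c) therefore have deterministic parity automata of polynomial size. An alternating automaton can simulate these, together with the players' choices, by storing the mode in its state.

We obtain an alternating parity automaton of polynomial size that checks (a)–(c) and the existence of a non-down edge at every reachable state. At the root $s$, it also checks that exactly one of $\tau(s,\mathsf{idle})$ and $\tau(s,\mathsf{far})$ contains $\Phi$. This automaton is nonempty if and only if $\Phi$ has an obstruction. Theorem 11 now gives the upper bound.

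For the lower bound, we reduce from CTL unsatisfiability, which is EXPTIME-complete [6]. Let $\Psi$ be a CTL formula without implications, let $\Psi_r$ be its dotted version, and let $p$ be fresh. With value $0111$, the rCTL formula
$$(\neg\neg\exists\odot\Psi_r)\wedge\forall\boxdot p,$$
where $\odot$ is the robust next operator, expresses $\exists\bigcirc\Psi\wedge\forall\Diamond\Box p$.

If $\Psi$ is unsatisfiable, this is equivalent to $\mathtt{false}$. Otherwise, fix a tree model of $\Psi$ in which $p$ holds everywhere. Map a tree $t$ to the tree whose root has this model and $t$ as its two subtrees. This is a continuous reduction from $\forall\Diamond\Box p$, which is not Borel by Example 1 and Lemma 8. So the formula is not expressible in CTL. ∎

When the answer is positive, an equivalent CTL formula can be computed by enumerating candidates and testing equivalence in the μ-calculus. We do not obtain an elementary bound on its size.

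## 7 Related Works

The logic rCTL is due to Nayak et al. [1] and builds on the robust LTL of Tabuada and Neider [7]. Its separation from CTL rests on the inexpressibility of fairness in CTL, established by Emerson and Halpern [2]. Theorems 11 and 12 extend this separation by an example to a decidable classification of all formulas.

Clarke and Draghicescu [8] gave a necessary condition for a CTL\* formula to be expressible in CTL, and Boker and Shaulian [9] showed that it is not sufficient. For LTL formulas, Maidl [10] and Bojańczyk [11] treated expressibility in universal CTL, and Kupferman and Vardi [12] treated the alternation-free μ-calculus.

The closest recent work is by Benerecetti et al. [13]. Working over binary trees, they show that an LTL property is alternation-free exactly if it is expressible in CTL with past, and they conjecture the same for CTL\*. Theorem 11 proves a statement of this form for fair CTL over Kripke structures, where path quantifiers can be nested and no past operators are needed.

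Decidable dichotomies between weak definability and non-Borel complexity are known for deterministic tree automata [14], game automata [15], and Büchi automata [16], the last following the decidability result of [17]. Our overall strategy comes from this line of work: a finite pattern yields a reduction from well-foundedness, and its absence yields definability. In those results, the positive case gives a weak automaton, which need not be equivalent to any CTL formula.

Several tools are adaptations of known ideas. Lemmas 3 and 5 are instances of the composition method for trees (see, e.g., [18]). The formulas $\rho_i$ follow the approximations in Rabin's separation argument for Büchi automata [19]. The families $\mathcal X_i$ are a ranked version of pointlike sets [20]. Guarded phases play a role similar to the breakpoints of Miyano and Hayashi [21].

## 8 Conclusion

We showed that rCTL and fair CTL exceed CTL only where fixed-point alternation is unavoidable, and that recognizing these cases is EXPTIME-complete. A natural question left open is how large the smallest equivalent CTL formula can be when one exists.
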